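\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage[numbers,compress]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\bp}{\boldsymbol{p}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\C}{\mathcal{C}}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator*{\esssup}{ess\,sup}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{The Polyak Stepsize Is the Only Adaptive Memoryless Stepsize:\\ Exact Neighbourhoods and Attracting Cycles}
\author{Claude}
\date{Autonomous unpublished manuscript}

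\begin{document}

\maketitle

\begin{abstract}
The Polyak stepsize minimizes every smooth strongly convex function without tuning and without memory, but it needs the optimal value. Variants that use only a lower bound are guaranteed to reach a neighbourhood of the optimum, and Orabona and D'Orazio asked which surrogate functions combine fast rates with tight neighbourhoods. We answer this question in the deterministic setting, for every locally Lipschitz stepsize computed from the current value and gradient norm. In dimension at least two, we give an exact formula for the neighbourhood and show that it is realized by attracting cycles, hence from open sets of starting points. It follows that \emph{relaxed Polyak stepsizes with the exact optimal value are the only such rules that converge}, even if only the best iterate from a random start is required to converge. If the optimal value is known up to $\delta$, accuracy $\epsilon$ costs order $\delta/\epsilon$ iterations, and an explicit surrogate attains this order. The need for the exact value persists with derivatives of any order in dimension at least three, and with finitely many bits of memory in high dimension. For the Polyak stepsize with an underestimated optimal value, we also locate the condition number at which the neighbourhood becomes visible from a random start: it is $2$ on the line and $1$ in every higher dimension.
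\end{abstract}

\section{Introduction}

Most ways of choosing the stepsize of gradient descent rely on a known smoothness constant, a decreasing schedule, or information collected in past iterations. The rule of \citet{Polyak69} relies on none of these. With $\bg_t=\nabla f(\bx_t)$ and $f^\star=\min f$, it sets
\begin{equation}
\label{eq:polyak}
\bx_{t+1}=\bx_t-\gamma\,\frac{f(\bx_t)-f^\star}{\|\bg_t\|^2}\,\bg_t,
\end{equation}
where $\gamma$ is a relaxation factor, usually equal to $1$. This single update matches the rates of tuned gradient descent under several different assumptions~\citep{HazanK19}.

The value $f^\star$ is rarely available, and many variants replace it by a lower bound. \citet{OrabonaD25} unified such variants as gradient descent on a surrogate $\frac12h^2$, where $h$ is a nonnegative transformation of $f$. Their guarantees stop at a neighbourhood of the optimum whenever $\min h>0$. They showed that the minimizer is then unstable for the unclipped update, and they exhibited a cycle on $h(x)=x^2+1$. They left open which surrogates have both fast rates and tight neighbourhoods.

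A cycle does not settle this question unless it attracts. On $x^2+1$ the update doubles an angle, so all its cycles are repelling, and from almost every starting point the best iterate converges to the exact optimum. In fact, we will see that on the line one surrogate succeeds in this sense on \emph{every} smooth strongly convex function, with no information on $f^\star$. This leads to the question that we study: \emph{Can a well-designed surrogate, together with a random starting point, replace the knowledge of $f^\star$?}

\noindent\textbf{Contributions.} We show that the answer is no as soon as the dimension is two.
\begin{itemize}
\item Theorem~\ref{thm:main} gives the exact neighbourhood of convergence of every memoryless stepsize rule, and shows that it is the same for worst-case and for random starting points. It vanishes only for the rules \eqref{eq:polyak}, with a possibly variable $\gamma\in(0,2]$ (Corollary~\ref{cor:unique}).
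\item Corollary~\ref{cor:tradeoff} identifies all the rules that reach accuracy $\epsilon$ when $f^\star$ is known up to $\delta$. Each of them needs order $\delta/\epsilon$ iterations even on $\frac12\|\bx\|^2$, and an explicit surrogate matches this order.
\item Theorems~\ref{thm:local} and~\ref{thm:finite} show that neither derivatives of arbitrary order nor finitely many bits of memory can make up for an uncertainty in $f^\star$, however small.
\item Theorem~\ref{thm:kappa} describes how the neighbourhood of the Polyak stepsize with an underestimated optimal value depends on the condition number, with sharp thresholds in every dimension.
\end{itemize}
The main tool is Lemma~\ref{lemma:three}. Whatever the stepsize rule is, three consecutive steps in general position can be made to erase every infinitesimal perturbation of the iterate.

\section{Related Work}
\label{sec:rel}

\citet{Polyak69} already studied the effect of replacing $f^\star$ by a lower bound $c$. For $\gamma=1$, he showed that $\inf_t f(\bx_t)-f^\star\leq f^\star-c$. The upper bound in Theorem~\ref{thm:main} uses his argument, and our contribution is the matching lower bound for every rule.

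\noindent\textbf{Variants with a lower bound.} The clipped stepsizes of \citet{Berrada20}, \citet{Loizou21} and \citet{Orvieto22}, and the NGN stepsize of \citet{OrvietoX24}, are memoryless when their parameters are constant. Our results cover their deterministic versions.

\noindent\textbf{Methods with memory.} Level methods~\citep{GoffinK99} and restarts~\citep{HazanK19} avoid $f^\star$ by storing and refining an estimate of it. \citet{MalitskyM20} estimate the curvature from past gradients. When a dual problem is available, \citet{Kunstner26} lift the problem to one whose optimal value is zero. Our results show that some additional resource of this kind is necessary.

\noindent\textbf{Negative results for the Polyak stepsize.} The closest work is that of \citet{OrabonaD25}, discussed above. Earlier, \citet{Bauschke18} showed that the update can fail to be quasi-firmly non-expansive when $\min h>0$. For the exact Polyak stepsize, \citet{He25} constructed worst-case trajectories and found that rounding errors escape them. This is a further reason to ask for counterexamples that are stable.

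\noindent\textbf{Cycles in convex optimization.} Attracting cycles are known for particular methods, notably the heavy-ball method~\citep{Lessard16,Goujaud23}. Like \citet{Goujaud23}, we first prescribe the oracle answers on a polygon and then build a convex function that gives them. See \citep{Taylor17,BolteP22} for this approach in general. The difference here is that the method is not known in advance.

\noindent\textbf{Generally convergent algorithms.} \citet{Smale85} asked whether a memoryless rational iteration can find a root of almost every complex polynomial from almost every starting point. \citet{McMullen87} proved that this is impossible in degree four and higher. Theorem~\ref{thm:local} is an analogue for convex minimization, with an unrelated and elementary proof.

\section{Definitions and Notation}

All norms are Euclidean, or the induced operator norm. We denote by $\F_d$ the set of nonnegative $C^\infty$ functions $f:\R^d\to\R$ such that $\mu I\preceq\nabla^2f\preceq LI$ for some $0<\mu\leq L$ that depend on $f$. We denote by $\F_d(\kappa)$ those for which one can take $L/\mu=\kappa$. Nonnegativity means that a lower bound is known and has been normalized to $0$, so $f^\star$ is also the error of this bound. The minimizer is $\bx^\star$, and $\Delta_t=f(\bx_t)-f^\star$. All methods stop if they reach $\bx^\star$.

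\begin{definition}[Stepsize rule]
A stepsize rule is a locally Lipschitz function $\eta:(0,\infty)^2\to(0,\infty)$. It defines the update
\[
\bx_{t+1}=T(\bx_t):=\bx_t-\eta\big(f(\bx_t),\|\bg_t\|\big)\,\bg_t~.
\]
Its predicted decrease is $\omega(v,n)=n^2\eta(v,n)$, the decrease of the linearization of $f$ in one step.
\end{definition}

Apart from the sign and the regularity of $\eta$, every update that is computed from $(\bx_t,f(\bx_t),\bg_t)$ and commutes with the isometries of $\R^d$ has this form. For example, let $h=\rho\circ f$ with $\rho,\rho'>0$ and $\rho'$ locally Lipschitz. Then the generalized Polyak stepsize of \citet{OrabonaD25}, with clipping level $\sigma\in(0,\infty]$, is the rule with $\omega(v,n)=\min\{\rho(v)/\rho'(v),\,\sigma\rho'(v)n^2\}$.

We judge a run by its best iterate:
\[
\gap_f(\bx_1)=\inf_{t\geq1}\ f(\bx_t)-f^\star~.
\]
Writing $\eta_t$ and $\omega_t$ for the values at time $t$, we will often use the identity
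\begin{equation}
\label{eq:onestep}
\|\bx_{t+1}-\bx^\star\|^2=\|\bx_t-\bx^\star\|^2-\eta_t\big(2\langle\bg_t,\bx_t-\bx^\star\rangle-\omega_t\big)~.
\end{equation}

\begin{definition}[Attracting cycle]
A cycle of $T$ of length $p$ that avoids $\bx^\star$ is attracting if $T$ is differentiable at its points and $\|DT^p(\bx)\|<1$ at one of them.
\end{definition}

In this case $T^p$ maps every small ball centred at $\bx$ into a smaller concentric ball. So, on a nonempty open set of starting points, $\gap_f$ is as close as we like to its value on the cycle.

\section{The Polyak Stepsize is the Only Adaptive Stepsize Rule}
\label{sec:main}

For a stepsize rule and a number $f^\star\geq0$, define
\[
\Gamma(f^\star)=\sup\big\{v-f^\star:\ v>f^\star\ \text{and}\ \omega(v,n)>2(v-f^\star)\ \text{for some}\ n>0\big\},
\]
with $\sup\emptyset=0$. In words, $\Gamma$ is the largest suboptimality at which the rule may predict a decrease of more than twice what is available. Our main result is that $\Gamma$ is exactly the neighbourhood of convergence.

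\begin{theorem}[Exact neighbourhood of every rule]
\label{thm:main}
Fix $d\geq2$, a stepsize rule, and $f^\star\geq0$.
\begin{itemize}
\item For every $f\in\F_d$ with minimum $f^\star$ and every $\bx_1$, we have $\gap_f(\bx_1)\leq\Gamma(f^\star)$. If $\Gamma(f^\star)=0$, then $\bx_t\to\bx^\star$.
\item For every $\Gamma'$ with $0\leq\Gamma'<\Gamma(f^\star)$, some $f\in\F_d$ with minimum $f^\star$ has an attracting cycle of length three on which $f-f^\star>\Gamma'$. In particular, $\gap_f>\Gamma'$ on a nonempty open set.
\end{itemize}
\end{theorem}

Table~\ref{tab:rules} evaluates the formula on some known rules. Note that a clipping level chosen without knowledge of $L$ leaves the neighbourhood unchanged.

\begin{table}[t]
\centering
\begin{tabular}{lll}
\toprule
Rule & $\eta(v,n)$ & $\Gamma(f^\star)$\\
\midrule
Polyak with the lower bound, $0<\gamma<2$ & $\gamma v/n^2$ & $\gamma f^\star/(2-\gamma)$\\
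Clipped Polyak with the lower bound & $\min\{v/n^2,\sigma\}$ & $f^\star$\\
NGN & $2\sigma v/(2v+\sigma n^2)$ & $\infty$\\
Polyak on the surrogate $h=e^{f/\epsilon}$ & $\epsilon/n^2$ & $\epsilon/2$\\
\bottomrule
\end{tabular}
\caption{Exact neighbourhoods over the functions in $\F_d$ with minimum $f^\star>0$, for $d\geq2$.}
\label{tab:rules}
\end{table}

The proof needs two lemmas. The first one lets us prescribe $f$ freely near finitely many points. It is a routine use of smooth maxima, and its proof is in Appendix~\ref{sec:gluing}.

\begin{lemma}[Gluing]
\label{lemma:gluing}
Let $0\leq f^\star<v$ and $\bx^\star,\bx_1,\dots,\bx_m\in\R^d$. For each $j$, let $f_j$ be $C^\infty$ near $\bx_j$, with value $v$, gradient $\bg_j$, and positive definite Hessian at $\bx_j$. Assume that
\begin{equation}
\label{eq:gluing}
\langle\bg_j,\bx_j-\bx_i\rangle>0\quad\text{for all } i\neq j,
\qquad
\langle\bg_j,\bx_j-\bx^\star\rangle>v-f^\star\quad\text{for all } j~.
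\end{equation}
Then some $f\in\F_d$ has minimizer $\bx^\star$ and minimum $f^\star$, and coincides with $f_j$ near $\bx_j$ for each $j$.
\end{lemma}

The second lemma uses the fact that the Hessians do not affect the trajectory but do affect its stability. Consider a point with value $v$, gradient $n\bu$ with $\|\bu\|=1$, and Hessian $H$. If $\eta$ is differentiable at $(v,n)$, the chain rule gives
\begin{equation}
\label{eq:jacobian}
DT=I-a\,\bu\bu^\top-(I-b\,\bu\bu^\top)\,\eta H,
\qquad a=\partial_v\omega,\qquad b=2-\frac{n\,\partial_n\omega}{\omega}~.
\end{equation}
By making $|a|$ large, a rule can stretch the direction of the gradient as much as it likes. However, it cannot stop a later step from collapsing the stretched direction.

\begin{lemma}[Three steps erase all perturbations]
\label{lemma:three}
Prescribe values and nonzero gradients at three points $\bx_1,\bx_2,\bx_3$, with $\eta$ differentiable at each of the corresponding pairs $(v,n)$. Let $\bu_j,a_j,b_j,\eta_j$ be the quantities in \eqref{eq:jacobian}. If $\bu_1$ and $\bw=(I-b_2\bu_2\bu_2^\top)\bu_3$ are linearly independent, then there are positive definite Hessians $H_1,H_2,H_3$ for which
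\[
DT(\bx_3)\,DT(\bx_2)\,DT(\bx_1)=0~.
\]
\end{lemma}
\begin{proof}
For $j=1,3$, take $H_j=I/\eta_j$, so that $DT(\bx_j)=(b_j-a_j)\bu_j\bu_j^\top$. It remains to obtain $\bu_3^\top DT(\bx_2)\bu_1=0$. By linear independence, there is a vector $\by$ with
\[
\langle\by,\bu_1\rangle=1,\qquad \langle\by,\bw\rangle=\bu_3^\top(I-a_2\bu_2\bu_2^\top)\bu_1~.
\]
Set $\eta_2H_2=I-\bu_1\bu_1^\top+\by\by^\top$. This matrix is positive definite and maps $\bu_1$ to $\by$. By \eqref{eq:jacobian},
\[
\bu_3^\top DT(\bx_2)\bu_1=\bu_3^\top(I-a_2\bu_2\bu_2^\top)\bu_1-\langle\bw,\by\rangle=0~. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $\Delta_t>\Gamma(f^\star)$, then $\omega_t\leq2\Delta_t$. So \eqref{eq:onestep} and strong convexity give
\[
\|\bx_{t+1}-\bx^\star\|^2\leq(1-\mu\eta_t)\|\bx_t-\bx^\star\|^2~.
\]
Suppose that $\gap_f(\bx_1)>\Gamma(f^\star)$. Then the iterates stay in a compact set that does not contain $\bx^\star$. On this set $\eta_t$ is bounded away from zero, so $\bx_t\to\bx^\star$, a contradiction. If $\Gamma(f^\star)=0$, the distance to $\bx^\star$ is nonincreasing and has infimum zero. This proves the first claim.

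For the second claim, the set of pairs $(v,n)$ with $v-f^\star>\Gamma'$ and $\omega(v,n)>2(v-f^\star)$ is open and nonempty. Let $U$ be an open rectangle in it. By Rademacher's theorem, $\omega$ is differentiable almost everywhere on $U$. We choose a triangle $\bx_1,\bx_2,\bx_3$, with sides $s_j=\|\bx_j-\bx_{j+1}\|$ and indices modulo $3$, according to two cases.

\emph{Case 1: at some point $(v,n)\in U$, $\omega$ is differentiable and $\partial_n\omega\neq0$.} Take an equilateral triangle with side $\omega(v,n)/n$, and set $n_j=n$. Here $b_2\neq2$.

\emph{Case 2: $\partial_n\omega=0$ almost everywhere on $U$.} Being locally Lipschitz, $\omega$ then depends only on $v$ in $U$. Pick a point $(v,n)\in U$ at which it is differentiable. Take an acute triangle with three different sides, all so close to $\omega(v,n)/n$ that $n_j=\omega(v,n)/s_j$ satisfies $(v,n_j)\in U$. Here $b_2=2$.

In both cases, prescribe at $\bx_j$ the value $v$ and the gradient $\bg_j=n_j\bu_j$, where $\bu_j=(\bx_j-\bx_{j+1})/s_j$. The step from $\bx_j$ has length $\omega(v,n_j)/n_j=s_j$, so $T(\bx_j)=\bx_{j+1}$.

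To apply Lemma~\ref{lemma:three}, use coordinates in the plane of the triangle such that $\bx_3=(0,0)$, $\bx_2=(s_2,0)$ and $\bx_1=(p,q)$ with $q>0$. Then $\bu_1$ is a nonzero multiple of $(p-s_2,q)$, and $\bw$ is a nonzero multiple of $((b_2-1)p,-q)$. These vectors are dependent only if $b_2p=s_2$. This fails in Case 1, where $p=s_2/2$ and $b_2\neq2$. It also fails in Case 2, where $p\neq s_2/2$ and $b_2=2$. Let $f_j$ be the quadratic with the prescribed value and gradient at $\bx_j$ and with the Hessian given by the lemma.

Finally, let $\bx^\star$ be the circumcentre of the triangle. The first condition in \eqref{eq:gluing} holds because the triangle is acute. The second one holds because
\[
\langle\bg_j,\bx_j-\bx^\star\rangle=\frac{n_js_j}{2}=\frac{\omega(v,n_j)}{2}>v-f^\star~.
\]
Lemma~\ref{lemma:gluing} now gives $f\in\F_d$ for which the triangle is a cycle and $DT^3(\bx_1)=0$.
\end{proof}

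\begin{cor}[Uniqueness of the Polyak stepsize]
\label{cor:unique}
Fix $d\geq2$, a stepsize rule, and $f^\star\geq0$. The following are equivalent.
\begin{itemize}
\item For all $v>f^\star$ and $n>0$, we have $\eta(v,n)=\gamma(v,n)\frac{v-f^\star}{n^2}$ with $0<\gamma(v,n)\leq2$.
\item For every $f\in\F_d$ with minimum $f^\star$, we have $\bx_t\to\bx^\star$ from every starting point.
\item For every $f\in\F_d$ with minimum $f^\star$, we have $\gap_f=0$ on a dense set of starting points.
\end{itemize}
Moreover, they can hold only if $f^\star=0$, that is, only if the known lower bound is exact.
\end{cor}
\begin{proof}
By Theorem~\ref{thm:main}, each statement is equivalent to $\Gamma(f^\star)=0$. If $f^\star>0$, the first statement and the continuity of $\eta$ give $\eta(f^\star,n)=0$, whereas $\eta$ is positive.
\end{proof}

\begin{remark}
The failure in Theorem~\ref{thm:main} is robust in two ways. First, $T^3$ maps a closed ball into a strictly smaller one, so the iterates remain trapped under any sufficiently small errors in each step, whether random or adversarial. Second, the inequalities \eqref{eq:gluing} are strict, so $\bx^\star$ can be moved slightly without changing $f$ near the cycle. Two functions with different minimizers then produce identical runs. Hence, no averaging or other post-processing of the run can recover the minimizer for both.
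\end{remark}

\subsection{Fast Rates and Tight Neighbourhoods}

We can now answer the question of \citet{OrabonaD25} for deterministic stepsize rules. Suppose that $f^\star$ is only known to lie in $[0,\delta]$. For $0<\epsilon<\delta$, call a rule \emph{$\epsilon$-accurate} if $\gap_f\leq\epsilon$ almost everywhere for every $f\in\F_d$ with $f^\star\leq\delta$.

\begin{cor}[The trade-off between rate and neighbourhood]
\label{cor:tradeoff}
Let $d\geq2$ and $0<\epsilon<\delta$.
\begin{itemize}
\item A rule is $\epsilon$-accurate if and only if $\omega(v,n)\leq2\max\{\epsilon,v-\delta\}$ for all $v>\epsilon$ and $n>0$.
\item On $f(\bx)=\frac12\|\bx\|^2$, from any point with $f(\bx_1)=\delta$, every $\epsilon$-accurate rule needs at least $(\delta-\epsilon)/(2\epsilon)$ steps to reach $\Delta_t\leq\epsilon$.
\item On every $f\in\F_d(\kappa)$ with $f^\star\leq\delta$, the rule with $\omega(v,n)=\max\{\epsilon,v-\delta\}$ reaches $\Delta_t\leq\epsilon$ in a number of steps that is at most
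\[
1+4\kappa\ln\max\left\{1,\frac{\mu\|\bx_1-\bx^\star\|^2}{4\delta}\right\}+\frac{4\kappa\delta}{\epsilon}~.
\]
\end{itemize}
\end{cor}
\begin{proof}
By Theorem~\ref{thm:main}, a rule is $\epsilon$-accurate if and only if $\omega(v,n)\leq2(v-f^\star)$ whenever $f^\star\in[0,\delta]$ and $v-f^\star>\epsilon$. For fixed $v>\epsilon$, the infimum of $v-f^\star$ over these $f^\star$ is $\max\{\epsilon,v-\delta\}$. This proves the first claim.

On $\frac12\|\bx\|^2$, while $\epsilon<f(\bx_t)\leq\delta$, we have $\omega_t\leq2\epsilon$ and $\eta_t=\omega_t/(2f(\bx_t))<1$. So $f$ decreases, and by convexity it decreases by at most $\omega_t\leq2\epsilon$. This proves the second claim.

For the third claim, let $D_t=\|\bx_t-\bx^\star\|$. While $\Delta_t>\epsilon$, we have $\max\{\epsilon,\Delta_t-\delta\}\leq\omega_t\leq\Delta_t$. Use the standard inequalities $\langle\bg_t,\bx_t-\bx^\star\rangle\geq\Delta_t+\|\bg_t\|^2/(2L)$ and $\Delta_t\geq\mu D_t^2/2$ in \eqref{eq:onestep} to get
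\[
D_{t+1}^2\leq D_t^2-\frac{\omega_t}{L}\leq D_t^2-\frac1L\max\left\{\epsilon,\frac{\mu D_t^2}{2}-\delta\right\}~.
\]
As long as $\mu D_t^2\geq4\delta$, each step multiplies $D_t^2$ by at most $1-1/(4\kappa)$. After that, there is room for at most $4\kappa\delta/\epsilon$ further steps.
\end{proof}

The last rule is the unclipped generalized Polyak stepsize for the convex surrogate $h=\rho\circ f$ with
\[
\rho(v)=
\begin{cases}
v-\delta, & v\geq\delta+\epsilon,\\
\epsilon\exp\big((v-\delta-\epsilon)/\epsilon\big), & v<\delta+\epsilon~.
\end{cases}
\]
At values above $\epsilon$, no $\epsilon$-accurate rule can take a step more than twice as long as this one does. In contrast, a method that stores an estimate of $f^\star$ pays only a factor logarithmic in $\delta/\epsilon$~\citep{HazanK19}.

\section{Generalizing the Negative Result: Higher Derivatives and Finite Memory}
\label{sec:general}

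A method that sees the Hessian can react to the choice made in Lemma~\ref{lemma:three}. We now show that it still cannot avoid being trapped, even if it sees all of $f$ in an arbitrarily small neighbourhood of the iterate.

\begin{definition}[Local method]
A local method assigns to each $f\in\F_d$ a differentiable map $T_f:\R^d\setminus\{\bx^\star\}\to\R^d$, and iterates it, subject to two conditions:
\begin{itemize}
\item $T_f(\bx)=T_{\tilde f}(\bx)$ whenever $f$ and $\tilde f$ coincide near $\bx$;
\item $T_{f\circ S}=S^{-1}\circ T_f\circ S$ for every isometry $S$ of $\R^d$.
\end{itemize}
\end{definition}

This covers Newton's method and its damped and cubically regularized versions with fixed parameters. The step need not follow the gradient, nor even be a descent direction.

\begin{theorem}[Higher derivatives do not help]
\label{thm:local}
Let $d\geq3$ and $\delta>0$. For every local method, there are $f\in\F_d$ with $f^\star<\delta$ and a nonempty open set on which $\gap_f$ is bounded away from zero.
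\end{theorem}

With $f^\star=0$ known exactly, \eqref{eq:polyak} is a local method that always converges. So, for local methods, the exact optimal value cannot be replaced by an arbitrarily accurate estimate together with all the derivatives of $f$.

The proof observes the method on one radial function. If the method makes progress there, then at some radius it is either a local contraction or it jumps exactly to the centre. In the first case, two translated copies of the function form an attracting cycle. In the second case, four copies placed on a slightly folded square do.

We can also give a first-order method a bounded amount of memory.

\begin{definition}[Finite-state rule]
A finite-state rule consists of a finite set of states $\Sigma$, an initial state, a stepsize rule for each state, and a transition map $\Sigma\times(0,\infty)^2\to\Sigma$. The transition map computes the next state from the current state, value and gradient norm. We assume that it is locally constant on an open dense set of pairs $(v,n)$.
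\end{definition}

This covers periodic stepsize schedules, and switching among finitely many surrogates according to threshold tests.

\begin{theorem}[Finitely many bits do not help]
\label{thm:finite}
Let $\delta>0$. For every finite-state rule and every $d\geq5|\Sigma|$, there are $f\in\F_d$ with $f^\star<\delta$ and a nonempty open set on which $\gap_f$ is bounded away from zero.
\end{theorem}

The proofs of both theorems are in Appendix~\ref{sec:proofs_general}.

\section{Neighbourhood of Convergence and the Condition Number}
\label{sec:kappa}

The assumption on the dimension in Theorem~\ref{thm:main} is necessary. On the line, instability can be strong enough to rule out every trap. The next rule has the form proposed by \citet{Ermolev66}, and it is the Polyak stepsize on the surrogate $h=e^{f/\epsilon}$.

\begin{proposition}[No neighbourhood on the line]
\label{prop:line}
Fix any $\epsilon>0$ and let $\eta(v,n)=\epsilon/n^2$. For every $f\in\F_1$, we have $\gap_f=0$ almost everywhere.
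\end{proposition}

So far, the condition number of the bad function was allowed to depend on the rule. We now fix the condition number and study the rule $\eta(v,n)=v/n^2$. This is the Polyak stepsize with the optimal value underestimated by $f^\star$, as in the negative results of \citet{OrabonaD25}. The relative size of the neighbourhood seen from a random starting point is
\[
N_d(\kappa)=\sup_{f\in\F_d(\kappa),\ f^\star>0}\ \esssup_{\bx_1\in\R^d}\ \frac{\gap_f(\bx_1)}{f^\star}~.
\]
Polyak's bound says that $N_d(\kappa)\leq1$.

\begin{theorem}[Sharp thresholds]
\label{thm:kappa}
There are absolute constants $c_1,c_2>0$ such that the following hold.
\begin{enumerate}
\item[(i)] For all $d\geq1$, we have $N_d(\kappa)\leq\frac{\sqrt\kappa}{2+\sqrt\kappa}$, with equality when $\kappa\geq4$.
\item[(ii)] We have $N_1(\kappa)=0$ for $\kappa\leq2$, and $N_1(\kappa)\geq\frac13$ for $\kappa>2$.
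\item[(iii)] For all $d\geq2$, we have $c_1\min\{1,(\kappa-1)^2\}\leq N_d(\kappa)\leq c_2\min\{1,(\kappa-1)^2\}$.
\end{enumerate}
All the lower bounds come from attracting cycles.
\end{theorem}

Hence, on the line the neighbourhood is invisible up to $\kappa=2$ and then appears with a jump. In higher dimension, it appears as soon as $\kappa>1$. The threshold on the line comes from the identity
\begin{equation}
\label{eq:expansion}
T'(x)\,\frac{f(x)}{f(T(x))}=\frac{2f''(x)}{2\int_0^1(1-\tau)\,f''\big(x+\tau(T(x)-x)\big)\,d\tau}~.
\end{equation}
The denominator on the right is an average of $f''$. So, when lengths are measured by $dx/f(x)$, each step expands them by at least $2/\kappa$. The proofs are in Appendix~\ref{sec:proofs_kappa}.

\begin{remark}
The rule $\eta=v/n^2$ commutes with translations and dilations of $\R^d$, and these preserve $\kappa$ and $f^\star$. So the open sets of trapped points in Theorem~\ref{thm:kappa} can be made to contain any given bounded set. For any fixed distribution of the starting point, the lower bounds therefore hold with probability arbitrarily close to one.
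\end{remark}

\section{Discussion and Limitations}
\label{sec:disc}

The surrogate view explains why the Polyak stepsize is adaptive. We have proved a converse: up to relaxation, no other memoryless stepsize is. A better surrogate can only trade the size of the neighbourhood against speed, at the rate given by Corollary~\ref{cor:tradeoff}. To escape this trade-off, a method needs a further resource, such as a bound on $L$ or a stored estimate of $f^\star$.

Our results concern deterministic methods that do not keep an unbounded iteration count. The counterexamples also apply to stochastic variants, as noiseless instances, and they survive small noise. They say nothing about large injected noise, and we do not determine the exact neighbourhood when sampling noise is present. In Theorems~\ref{thm:main}--\ref{thm:finite}, the condition number of the bad function and the size of the trap depend on the method. We do not know whether Theorem~\ref{thm:local} holds for $d=2$. The exact value of $N_d(\kappa)$ for $\kappa<4$ also remains open wherever it is positive.

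\begin{thebibliography}{99}

\bibitem[Azagra(2013)]{Azagra13}
D.~Azagra. Global and fine approximation of convex functions. \emph{Proceedings of the London Mathematical Society}, 107, 2013.

\bibitem[Bauschke et~al.(2018)]{Bauschke18}
H.~H. Bauschke, C.~Wang, X.~Wang, and J.~Xu. Subgradient projectors: extensions, theory, and characterizations. \emph{Set-Valued and Variational Analysis}, 26, 2018.

\bibitem[Berrada et~al.(2020)]{Berrada20}
L.~Berrada, A.~Zisserman, and M.~P. Kumar. Training neural networks for and by interpolation. In \emph{ICML}, 2020.

\bibitem[Bolte and Pauwels(2022)]{BolteP22}
J.~Bolte and E.~Pauwels. Curiosities and counterexamples in smooth convex optimization. \emph{Mathematical Programming}, 195, 2022.

\bibitem[de~Melo and van Strien(1993)]{deMeloS93}
W.~de~Melo and S.~van Strien. \emph{One-Dimensional Dynamics}. Springer, 1993.

\bibitem[Ekeland(1974)]{Ekeland74}
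I.~Ekeland. On the variational principle. \emph{Journal of Mathematical Analysis and Applications}, 47, 1974.

\bibitem[Ermol'ev(1966)]{Ermolev66}
Yu.~M. Ermol'ev. Methods of solution of nonlinear extremal problems. \emph{Cybernetics}, 2, 1966.

\bibitem[Goffin and Kiwiel(1999)]{GoffinK99}
J.-L. Goffin and K.~C. Kiwiel. Convergence of a simple subgradient level method. \emph{Mathematical Programming}, 85, 1999.

\bibitem[Goujaud et~al.(2023)]{Goujaud23}
B.~Goujaud, A.~Taylor, and A.~Dieuleveut. Provable non-accelerations of the heavy-ball method. arXiv:2307.11291, 2023.

\bibitem[Hazan and Kakade(2019)]{HazanK19}
E.~Hazan and S.~Kakade. Revisiting the Polyak step size. arXiv:1905.00313, 2019.

\bibitem[He et~al.(2025)]{He25}
C.~He, W.~Gao, B.~Jiang, M.~Udell, and S.~Zhang. New results on the Polyak stepsize: tight convergence analysis and universal function classes. arXiv:2512.06231, 2025.

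\bibitem[Kunstner et~al.(2026)]{Kunstner26}
F.~Kunstner, R.~D'Orazio, V.~S. Portella, and A.~Taylor. Mirror Polyak and a primal-dual lifting. arXiv:2608.17252, 2026.

\bibitem[Lemin(1985)]{Lemin85}
A.~Yu. Lemin. Isometric imbedding of isosceles (non-Archimedean) spaces in Euclidean spaces. \emph{Soviet Mathematics Doklady}, 32, 1985.

\bibitem[Lessard et~al.(2016)]{Lessard16}
L.~Lessard, B.~Recht, and A.~Packard. Analysis and design of optimization algorithms via integral quadratic constraints. \emph{SIAM Journal on Optimization}, 26, 2016.

\bibitem[Loizou et~al.(2021)]{Loizou21}
N.~Loizou, S.~Vaswani, I.~Laradji, and S.~Lacoste-Julien. Stochastic Polyak step-size for SGD: an adaptive learning rate for fast convergence. In \emph{AISTATS}, 2021.

\bibitem[Malitsky and Mishchenko(2020)]{MalitskyM20}
Y.~Malitsky and K.~Mishchenko. Adaptive gradient descent without descent. In \emph{ICML}, 2020.

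\bibitem[McMullen(1987)]{McMullen87}
C.~McMullen. Families of rational maps and iterative root-finding algorithms. \emph{Annals of Mathematics}, 125, 1987.

\bibitem[Orabona and D'Orazio(2025)]{OrabonaD25}
F.~Orabona and R.~D'Orazio. New perspectives on the Polyak stepsize: surrogate functions and negative results. In \emph{NeurIPS}, 2025. arXiv:2505.20219.

\bibitem[Orvieto et~al.(2022)]{Orvieto22}
A.~Orvieto, S.~Lacoste-Julien, and N.~Loizou. Dynamics of SGD with stochastic Polyak stepsizes: truly adaptive variants and convergence to exact solution. In \emph{NeurIPS}, 2022.

\bibitem[Orvieto and Xiao(2024)]{OrvietoX24}
A.~Orvieto and L.~Xiao. An adaptive stochastic gradient method with non-negative Gauss--Newton stepsizes. arXiv:2407.04358, 2024.

\bibitem[Polyak(1969)]{Polyak69}
B.~T. Polyak. Minimization of unsmooth functionals. \emph{USSR Computational Mathematics and Mathematical Physics}, 9, 1969.

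\bibitem[Smale(1985)]{Smale85}
S.~Smale. On the efficiency of algorithms of analysis. \emph{Bulletin of the American Mathematical Society}, 13, 1985.

\bibitem[Taylor et~al.(2017)]{Taylor17}
A.~B. Taylor, J.~M. Hendrickx, and F.~Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. \emph{Mathematical Programming}, 161, 2017.

\end{thebibliography}

\appendix

\section{Proof of the Gluing Lemma}
\label{sec:gluing}

We use smooth maxima, as in \citet{Azagra13}. For $\tau>0$, let $\vartheta$ be a convex $C^\infty$ function with $\vartheta(t)=|t|$ for $|t|\geq\tau$. For two functions $p$ and $q$, put $M(p,q)=\frac12(p+q+\vartheta(p-q))$. This function is within $\tau$ of $\max\{p,q\}$, and equals it wherever $|p-q|\geq\tau$. Its Hessian is
\[
\frac{1+\vartheta'}{2}\nabla^2p+\frac{1-\vartheta'}{2}\nabla^2q+\frac{\vartheta''}{2}(\nabla p-\nabla q)(\nabla p-\nabla q)^\top~.
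\]
Since $|\vartheta'|\leq1$ and $\vartheta''\geq0$, this is positive definite if $\nabla^2p$ and $\nabla^2q$ are.

\begin{proof}[Proof of Lemma~\ref{lemma:gluing}]
Add the point $\bx_0=\bx^\star$ with $f_0(\bx)=f^\star+\|\bx-\bx^\star\|^2$. Let $\ell_j$ be the tangent affine function of $f_j$ at $\bx_j$. The assumptions say that $\ell_j(\bx_i)<f_i(\bx_i)$ for all $i\neq j$ in $\{0,\dots,m\}$, and the points are distinct. Fix $\epsilon\in(0,1)$ such that
\[
\ell_j(\bx_i)+\epsilon\big(\|\bx_i-\bx_j\|+\|\bx_i-\bx_j\|^2\big)<f_i(\bx_i),\quad\forall i\neq j~.
\]
For $r>0$, let $B_j$ be the closed ball of radius $r$ around $\bx_j$, and define
\[
q_j(\bx)=\ell_j(\bx)+\epsilon\big(\|\bx-\bx_j\|+\|\bx-\bx_j\|^2-r/2\big)~.
\]
Away from $\bx_j$, the function $q_j$ is $C^\infty$ with positive definite Hessian. At $\bx_j$ we have $q_j<f_j$, while on the boundary of $B_j$ we have $q_j-f_j\geq\epsilon r/2-O(r^2)$. Take $r$ so small that this difference is positive, the balls are disjoint, and $\nabla^2f_j\succ0$ on $B_j$.

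Let $\tilde f_j=M(f_j,q_j)$ on $B_j$, and $\tilde f_j=q_j$ outside. For small $\tau$, this function equals $f_j$ near $\bx_j$ and equals $q_j$ near the boundary of $B_j$. So it is $C^\infty$ on $\R^d$ with positive definite Hessian. Moreover, $\tilde f_j(\bx_i)<\tilde f_i(\bx_i)$ for $i\neq j$.

Choose $A$ so large that $\|\bx_i\|^2-A<\tilde f_i(\bx_i)$ for all $i$. Let $f$ be the iterated smooth maximum of $\tilde f_0,\dots,\tilde f_m$ and $\|\bx\|^2-A$. For small $\tau$, it equals $f_i$ near each $\bx_i$. Since $\epsilon<1$, it equals $\|\bx\|^2-A$ outside a compact set. Its Hessian is positive definite everywhere, hence it lies between $\mu I$ and $LI$ for some $0<\mu\leq L$. Finally, $\nabla f(\bx^\star)=\boldsymbol{0}$ and $f(\bx^\star)=f^\star\geq0$.
\end{proof}

\section{Proofs for Section~\ref{sec:general}}
\label{sec:proofs_general}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
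\emph{The test function.} Let $F(r)=1+r^2-\sqrt{1+r^2}$ and $f_0(\bx)=F(\|\bx\|)$. Both $F''(r)$ and $F'(r)/r$ lie in $[1,2]$, so $f_0\in\F_d$, and its minimum is $0$. With $w=\sqrt{1+r^2}$, we have
\[
2F(r)-rF'(r)=-\frac{(w-1)^2}{w}\leq\min\{0,2-r\}~.
\]
Set $\epsilon=\min\{1,\delta\}/5$. Using $F'(r)\leq2r$, and treating $r\leq4$ and $r\geq4$ separately, we get
\begin{equation}
\label{eq:profile}
F(r)-\frac{r-\epsilon}{2}F'(r)<\delta,\quad\forall r>0~.
\end{equation}

The map $T_{f_0}$ commutes with all orthogonal maps. So there is a differentiable $\varphi:(0,\infty)\to\R$ such that $T_{f_0}(r\bu)=\varphi(r)\bu$ for every unit vector $\bu$. Its Jacobian is
\begin{equation}
\label{eq:radial}
DT_{f_0}(r\bu)=\varphi'(r)\,\bu\bu^\top+\frac{\varphi(r)}{r}(I-\bu\bu^\top)~.
\end{equation}
If $|\varphi(r)|\geq\min\{r,\epsilon\}$ for all $r>0$, then $\gap_{f_0}\geq F(\epsilon)$ on $\{\|\bx\|>\epsilon\}$, and we are done. So assume that $|\varphi(r_0)|<\min\{\theta r_0,\epsilon\}$ for some $r_0>0$ and $\theta\in(0,1)$.

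\emph{Choice of a radius.} As in the variational principle of \citet{Ekeland74}, let $r$ minimize $|\varphi(r)|+\theta|r-r_0|$ over $(0,\infty)$. A minimizer exists, because only the compact interval $|r-r_0|\leq|\varphi(r_0)|/\theta<r_0$ matters. It satisfies
\[
|\varphi(r)|\leq|\varphi(r_0)|-\theta|r-r_0|<\min\{\theta r,\epsilon\}~.
\]
It also satisfies $|\varphi(r')|\geq|\varphi(r)|-\theta|r'-r|$ for all $r'>0$. Hence, either $\varphi(r)=0$ or $|\varphi'(r)|\leq\theta$.

The step at this radius has length $s=r-\varphi(r)>\max\{0,r-\epsilon\}$. By \eqref{eq:profile}, we can choose $f^\star$ with
\[
\max\left\{0,\,F(r)-\tfrac{s}{2}F'(r)\right\}<f^\star<\min\{\delta,F(r)\}~.
\]

\emph{From polygons to cycles.} Consider a closed polygon $\bx_1,\dots,\bx_p$ whose sides all have length $s$ and whose vertices all have the same norm. Let $\bu_j=(\bx_j-\bx_{j+1})/s$, with indices modulo $p$, and assume that
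\begin{equation}
\label{eq:acute}
\langle\bu_j,\bx_j-\bx_i\rangle>0,\quad\forall i\neq j~.
\end{equation}
The function $f_j(\bx)=f_0(\bx-\bx_j+r\bu_j)$ has value $F(r)$ and gradient $F'(r)\bu_j$ at $\bx_j$. Since $\langle\bu_j,\bx_j\rangle=s/2$, Lemma~\ref{lemma:gluing} applies with $\bx^\star=\boldsymbol{0}$ and gives a function $f$. By the two properties of a local method, $T_f(\bx_j)=\bx_j-s\bu_j=\bx_{j+1}$, and $DT_f(\bx_j)$ is given by \eqref{eq:radial} with $\bu=\bu_j$. It remains to choose a polygon for which this cycle is attracting.

\emph{Case 1: $\varphi(r)\neq0$.} Take the two points $\pm\frac{s}{2}\be_1$. Condition \eqref{eq:acute} is clear, and both Jacobians have norm at most $\theta<1$.

\emph{Case 2: $\varphi(r)=0$.} In the first three coordinates, take the four points
\[
\bx_j=\big(\alpha\cos(j\pi/2),\ \alpha\sin(j\pi/2),\ (-1)^j\zeta\big),\qquad\alpha,\zeta>0,\quad 2\alpha^2+4\zeta^2=s^2~.
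\]
For $i=j+1,\,j+2,\,j+3$, the quantity $s\langle\bu_j,\bx_j-\bx_i\rangle$ equals $s^2$, $2\alpha^2$, $4\zeta^2$, respectively. So \eqref{eq:acute} holds. Here $DT_f(\bx_j)=\varphi'(r)\bu_j\bu_j^\top$ and $|\langle\bu_j,\bu_{j+1}\rangle|=4\zeta^2/s^2$. Hence
\[
\|DT_f^4(\bx_1)\|=\varphi'(r)^4\,(4\zeta^2/s^2)^3,
\]
which is less than $1$ for small $\zeta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
By Rademacher's theorem, there is a pair $(v,n)$ with $v<\delta$ at which the stepsize rules of all the states are differentiable and the transition map is locally constant. Feed this pair to the rule at every iteration, and let $s_1,s_2,\dots>0$ be the resulting step lengths. The sequence of states is periodic from some index $i_0$ on, with a period $p$ such that $i_0-1+p\leq|\Sigma|$. Choose $i\in\{i_0+1,\dots,i_0+p\}$ such that $s_{i-1}$ is the longest step in the period. Set $m=i+4p-1$, so that $m\leq5|\Sigma|\leq d$.

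For $1\leq j<k\leq m$, define $d_{jk}=d_{kj}=\max\{s_j,\dots,s_{k-1}\}$, and let $d_{jj}=0$. This is an ultrametric. It is known that finite ultrametrics are realized by Euclidean simplices~\citep{Lemin85}, and we include the short argument. With $S=\max_{j,k}d_{jk}$, consider the matrix with entries
\[
\frac{S^2-d_{jk}^2}{2}=\int_0^S\mathbf{1}[d_{jk}\leq t]\,t\,dt~.
\]
For each $t$, the indicator is the matrix of an equivalence relation, so it is positive semidefinite. For small $t$ it is the identity. Hence the integral is the Gram matrix of linearly independent vectors $\bx_1,\dots,\bx_m\in\R^d$, and $\|\bx_j-\bx_k\|=d_{jk}$.

Put $\bx_{m+1}=\bx_i$. Since $s_m=s_{i-1}=d_{im}$, we have $\|\bx_j-\bx_{j+1}\|=s_j$ for all $j\leq m$. Prescribe at $\bx_j$ the value $v$ and the gradient $\bg_j=n\bu_j$, where $\bu_j=(\bx_j-\bx_{j+1})/s_j$. Started at $\bx_1$, the rule visits $\bx_1,\dots,\bx_m$ and returns to $\bx_i$ in the same state as on its first visit.

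In any triangle formed by our points, the two longest sides are equal, so the triangle is acute. This gives the first condition in \eqref{eq:gluing}. Taking $\bx^\star$ to be the centroid of $\bx_1,\dots,\bx_m$, it also gives $\langle\bg_j,\bx_j-\bx^\star\rangle>0$. So the second condition holds for $f^\star\in(0,v)$ close enough to $v$.

The cycle has at least four points, so $\bu_i,\bu_{i+1},\bu_{i+2}$ are linearly independent. The proof of Lemma~\ref{lemma:three} allows arbitrary $a_j,b_j$ and $\eta_j>0$, so it applies to these three steps even if their states differ. Use its Hessians at $\bx_i,\bx_{i+1},\bx_{i+2}$ and the identity at the other points, and apply Lemma~\ref{lemma:gluing} to the resulting quadratics. Nearby runs go through the same states, and the return map has zero Jacobian at $\bx_i$. Hence all the runs started close enough to $\bx_1$ remain close to the prescribed points, where $f-f^\star=v-f^\star>0$.
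\end{proof}

\section{Proofs for Section~\ref{sec:kappa}}
\label{sec:proofs_kappa}

Write $P=I-\bu\bu^\top$ and $R=I-2\bu\bu^\top$, where $\bu$ is the unit gradient. For the rule $\eta=v/n^2$, equation \eqref{eq:jacobian} reads
\begin{equation}
\label{eq:jac_polyak}
DT=P-\eta R\,\nabla^2f~.
\end{equation}

The following lemma is a version of the classical bounded distortion argument~\citep[see, e.g.,][]{deMeloS93}. We prove it because our maps need not be locally invertible.

\begin{lemma}[Expansion rules out traps]
\label{lemma:null}
Let $\Omega\subset\R^d$ be bounded and open, and let $T$ be $C^2$ near its closure. For $\bx\in\Omega$, let $\C(\bx)$ be a nonempty set of nonzero vectors that is closed under nonzero scalings, with $\{(\bx,\bz):\bz\in\C(\bx)\}$ open. Assume that there are $A,\ell>0$ and $\theta\in(0,1)$ such that:
\begin{enumerate}
\item[(a)] $DT(\bx)\C(\bx)\subseteq\C(T(\bx))$ whenever $\bx,T(\bx)\in\Omega$;
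\item[(b)] $\|DT^k(\bx)\|\,\|\bz\|^2\leq A\theta^k\|DT^k(\bx)\bz\|^2$ whenever $k\geq0$, $\bx,\dots,T^k(\bx)\in\Omega$ and $\bz\in\C(\bx)$;
\item[(c)] every $C^1$ curve in $\Omega$ whose velocity stays in $\C$ has length at most $\ell$.
\end{enumerate}
Then every compact set $Z\subset\Omega$ with $T(Z)\subseteq Z$ has measure zero.
\end{lemma}
\begin{proof}
By (a) and (b), the vectors in (b) satisfy
\begin{equation}
\label{eq:growth}
\|DT^k(\bx)\bz\|\geq\theta^{-k}\|\bz\|/A~.
\end{equation}
Choose $r>0$ such that the open $r$-neighbourhood $V$ of $Z$ satisfies $V\cup T(V)\subseteq\Omega$. Fix $\bx\in Z$ and a unit vector $\bz\in\C(\bx)$. For small $\epsilon>0$, the segment $\{\bx+\tau\bz:0\leq\tau\leq\epsilon\}$ lies in $V$ and has its direction in $\C$. Let $\by_k(\tau)=T^k(\bx+\tau\bz)$ for $\tau\in[0,\epsilon]$. By \eqref{eq:growth} and (c), there is a first $k\geq1$ for which the curve $\by_k$ is not contained in $V$. The curves $\by_0,\dots,\by_k$ all lie in $\Omega$.

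By the chain rule,
\[
\by_k''=\sum_{j=0}^{k-1}DT^{k-j-1}(\by_{j+1})\,D^2T(\by_j)[\by_j',\by_j']~.
\]
From \eqref{eq:growth} we have $\|\by_j'\|\leq A\|\by_{j+1}'\|$. From (b) we have
\[
\|DT^{k-j-1}(\by_{j+1})\|\,\|\by_{j+1}'\|^2\leq A\theta^{k-j-1}\|\by_k'\|^2~.
\]
So $\|\by_k''\|\leq B\|\by_k'\|^2$, where $B=A^3\sup_\Omega\|D^2T\|/(1-\theta)$. It follows that $\ln\|\by_k'\|$ varies by at most $B\ell$ on $[0,\epsilon]$. The average of $\|\by_k'\|$ is at most $\ell/\epsilon$, so $\|\by_k'\|\leq e^{B\ell}\ell/\epsilon$ on all of $[0,\epsilon]$.

The curve $\by_k$ starts in $Z$ and leaves $V$, so it has an arc of length at least $r$ outside $Z$. The parameters of this arc form an interval of length at least $\epsilon re^{-B\ell}/\ell$. For these parameters, $\bx+\tau\bz\notin Z$. This holds for all small $\epsilon$, so $\bx$ is not a density point of $Z$ on the line through $\bx$ with direction $\bz$. By the theorems of Lebesgue and Fubini, $\{\bx\in Z:\bz\in\C(\bx)\}$ has measure zero for each fixed $\bz$. Countably many of these sets cover $Z$.
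\end{proof}

\subsection{Convergence on the Line}

\begin{proof}[Proof of Proposition~\ref{prop:line}, and of $N_1(\kappa)=0$ for $\kappa\leq2$]
Both rules have $\Gamma(f^\star)<\infty$. By \eqref{eq:onestep}, the distance to $x^\star$ can increase only at steps with $\Delta_t\leq\Gamma(f^\star)$. If $\gap_f(x_1)>0$, these steps start in a compact set that avoids $x^\star$, and $T$ is bounded on this set. So the whole run lies in $K_j=\{x:1/j\leq|x-x^\star|\leq j\}$ for some integer $j$. The set $Z_j$ of points whose run stays in $K_j$ is compact, and $T(Z_j)\subseteq Z_j$. It suffices to show that each $Z_j$ has measure zero.

We apply Lemma~\ref{lemma:null} with $\Omega$ equal to the interior of $K_{j+1}$ and $\C(x)=\R\setminus\{0\}$. Condition (c) holds because the curves in question are monotone. Conditions (a) and (b) hold if $(T^k)'\geq c\lambda^k$ along runs in $\Omega$, for some $c>0$ and $\lambda>1$.

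For $\eta=\epsilon/n^2$, we have $T'=1+\eta f''$. This is continuous and larger than $1$ on $K_{j+1}$, which is enough.

For $\eta=v/n^2$, we have $T'=\eta f''$. The linearization of $f$ at $x$ vanishes at $T(x)$, and $(T(x)-x)^2=\eta f(x)$. So Taylor's formula gives
\[
f(T(x))=\eta f(x)\int_0^1(1-\tau)\,f''\big(x+\tau(T(x)-x)\big)\,d\tau,
\]
which proves \eqref{eq:expansion}. If $\kappa\leq2$, then $f''(y)\leq2f''(x)$ for all $y$, with strict inequality for $y$ near $x$. So the right-hand side of \eqref{eq:expansion} is larger than $1$. By compactness, it is at least some $\lambda>1$ on $K_{j+1}$. Hence $(T^k)'(x)\geq\lambda^kf(T^k(x))/f(x)$ along runs in $\Omega$, and the last ratio is bounded away from zero.
\end{proof}

\subsection{The General Upper Bound and Cycles of Length Two}

\begin{proof}[Proof of Theorem~\ref{thm:kappa}(i), and of the lower bound in (ii)]
Let $q=\sqrt\kappa/(1+\sqrt\kappa)$. For any $\bx$, put $\phi(\tau)=f(\bx^\star+\tau(\bx-\bx^\star))$. Then
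\begin{align*}
f(\bx)-f^\star-q\langle\nabla f(\bx),\bx-\bx^\star\rangle
&=\int_0^1(1-q-\tau)\,\phi''(\tau)\,d\tau\\
&\leq\frac{L(1-q)^2-\mu q^2}{2}\,\|\bx-\bx^\star\|^2=0~.
\end{align*}
Since $\omega_t=\Delta_t+f^\star$, the bracket in \eqref{eq:onestep} is at least $(2/q-1)\Delta_t-f^\star$. Moreover, $\eta_t\geq1/(2L)$. If $\gap_f(\bx_1)>qf^\star/(2-q)$, the squared distance would drop by a fixed positive amount at every step, which is impossible. As $q/(2-q)=\sqrt\kappa/(2+\sqrt\kappa)$, the upper bound follows.

For the lower bounds, let $F$ be an even $C^\infty$ function with $F(0)=0$, $1\leq F''\leq\kappa$ and $F''(1)=1$. Let $n=F'(1)$. Writing $\bx=(y,\bz)\in\R\times\R^{d-1}$, define
\[
f(\bx)=f^\star+F(y)+\tfrac12\|\bz\|^2,\qquad f^\star=2n-F(1)>0~.
\]
At $\pm\be_1$ we have $f=2n$ and $\eta=2/n$, so $T$ exchanges these two points. By \eqref{eq:jac_polyak}, its Jacobian there is $\mathrm{diag}(\eta,1-\eta,\dots,1-\eta)$. So the cycle is attracting if $n>2$, and then
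\[
N_d(\kappa)\geq\frac{F(1)}{2n-F(1)}~.
\]
Fix $b\in(0,1)$, and let $F''$ approach the function that equals $\kappa$ on $[0,b]$ and $1$ on $(b,1]$. In the limit,
\[
n=1+(\kappa-1)b,\qquad F(1)=\tfrac12+(\kappa-1)\left(b-\tfrac{b^2}{2}\right)~.
\]
For $\kappa>2$, let $b\uparrow1$. Then $n\to\kappa>2$ and $F(1)\to\kappa/2$, which gives $N_d(\kappa)\geq1/3$. For $\kappa\geq4$, let $b\downarrow1/(1+\sqrt\kappa)$. Then $n\downarrow\sqrt\kappa\geq2$ and $F(1)\to\kappa/(1+\sqrt\kappa)$, which gives $N_d(\kappa)\geq\sqrt\kappa/(2+\sqrt\kappa)$.
\end{proof}

\subsection{Attracting Cycles at Every Condition Number above One}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:kappa}(iii)]
We perturb $f_0(\bx)=\frac12(1+\|\bx\|^2)$. For $f_0$, each coordinate axis is invariant, and the Jacobian of the update is diagonal along it. As observed by \citet{OrabonaD25}, the update on an axis is $\cot\vartheta\mapsto\cot2\vartheta$. Let $\delta=\tan(\pi/2^{k+2})$ for an integer $k\geq1$. The run started at $\delta$ is
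\[
\delta,\quad-\cot(\pi/2^{k+1}),\quad\dots,\quad-\cot(\pi/4)=-1~.
\]
So $k$ steps take $\delta\be_2$ to $-\be_2$, and $k$ steps take $-\delta\be_1$ to $\be_1$. All the intermediate points have norm larger than $2$.

We close these two paths into a cycle by changing $f_0$ near their endpoints. Let $(\bp,\bp^+)$ stand for either $(\be_1,\delta\be_2)$ or $(-\be_2,-\delta\be_1)$. At $\bp$, prescribe the value $1+\delta^2$ and the gradient $\bp-\bp^+$. Then $\eta=1$ and $T(\bp)=\bp^+$. With $\bu,P,R$ defined by this gradient, prescribe the Hessian $P+\bw\bw^\top$, where $\bw=R\be_1$ at $\bp=\be_1$ and $\bw=\be_2$ at $\bp=-\be_2$.

By \eqref{eq:jac_polyak}, $DT(\bp)=-R\bw\bw^\top$. So the range of $DT(\be_1)$ is spanned by $\be_1$. The next $k$ Jacobians are diagonal, so they preserve this line, and then $DT(-\be_2)\be_1=\boldsymbol{0}$. Hence the product of the Jacobians around the cycle, starting from $\be_1$, is zero.

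At both points, the lines spanned by $\bw$ and $\bu$ make the angle $\arctan\delta$, so $\|\bw\bw^\top-\bu\bu^\top\|\leq\delta$. The prescribed data differ from those of $f_0$ by the quadratic
\[
Q_{\bp}(\bx)=\delta^2-\langle\bp^+,\bx-\bp\rangle+\tfrac12(\bx-\bp)^\top(\bw\bw^\top-\bu\bu^\top)(\bx-\bp)~.
\]
Fix a $C^\infty$ function $\chi$ that equals $1$ on $[0,\frac14]$ and $0$ on $[\frac12,\infty)$, and let
\[
f(\bx)=f_0(\bx)+\sum_{\bp\in\{\be_1,-\be_2\}}\chi(\|\bx-\bp\|)\,Q_{\bp}(\bx)~.
\]
This function has the prescribed data at both points. It equals $f_0$ near the origin and near all the other points of the cycle. Also, $\|\nabla^2f-I\|\leq C\delta$ for an absolute constant $C$.

So, if $C\delta\leq(\kappa-1)/(\kappa+1)$, then $f\in\F_d(\kappa)$ and $f^\star=\frac12$. The smallest value of $f-f^\star$ on the cycle is $\delta^2/2$, hence $N_d(\kappa)\geq\delta^2$. Consecutive values of $\tan(\pi/2^{k+2})$ differ by a factor of at most $3$. Taking the largest admissible $\delta$ gives the claim.
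\end{proof}

\subsection{The Upper Bound for Small Condition Numbers}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:kappa}(iii)]
Since $N_d$ is nondecreasing and at most $1$, we may assume that $\kappa=1+\epsilon$ with $0<\epsilon\leq10^{-3}$. The rule commutes with rescalings of $f$ and of $\bx$, so we may also assume that $f^\star=\frac12$ and $I\preceq\nabla^2f\preceq\kappa I$. Then
\begin{equation}
\label{eq:pl}
2f-1\leq\|\bg\|^2\leq\kappa(2f-1)~.
\end{equation}
Define $m=\|\bg\|/f$ and $\beta=1/\eta-1$. By \eqref{eq:pl}, $m\leq\sqrt\kappa$ and $|\beta|\leq1+2\epsilon$. We mark quantities evaluated at $T(\bx)$ with a superscript $+$. Taylor's formula and \eqref{eq:jac_polyak} give
\begin{equation}
\label{eq:near}
\frac{\eta f}{2}\leq f^+\leq\frac{\kappa\eta f}{2},
\qquad
\left\|\frac{\bg^+}{\eta}-\beta\bg\right\|\leq\epsilon\|\bg\|,
\qquad
\left\|\frac{DT}{\eta}-(\bu\bu^\top+\beta P)\right\|\leq\epsilon~.
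\end{equation}
In particular,
\begin{equation}
\label{eq:mplus}
m^+\geq\frac{2m(|\beta|-\epsilon)}{\kappa}\geq2m|\beta|-4\epsilon m~.
\end{equation}

We apply Lemma~\ref{lemma:null} with $\Omega=\{m>100\epsilon\}$. This set is open and bounded, and its closure avoids $\bx^\star$. Writing $\angle$ for the angle between two lines, let
\[
\C(\bx)=\left\{\bz\neq\boldsymbol{0}:\ \tan\angle(\bz,\bg)<\frac{1+m}{5}\right\}~.
\]
Every unit vector $\bz\in\C(\bx)$ has $|\langle\bz,\bu\rangle|>0.9$. So $f$ is monotone along any curve as in (c), and it changes at rate at least $0.9\inf_\Omega\|\bg\|>0$ per unit length. This proves (c).

\emph{Condition (a).} Let $\bx,T(\bx)\in\Omega$, and let $\bz\in\C(\bx)$ be a unit vector. The vector $\by=(\bu\bu^\top+\beta P)\bz$ has $\|\by\|>0.9$ and $\tan\angle(\by,\bg)\leq|\beta|(1+m)/5<0.41$. By \eqref{eq:near},
\[
\sin\angle(DT\bz,\by)\leq\frac{\epsilon}{0.9}<\frac{m}{90},
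\qquad
\sin\angle(\bg,\bg^+)\leq\frac{\epsilon\eta\|\bg\|}{\|\bg^+\|}\leq\frac{2\epsilon m}{m^+}<\frac{m}{50}~.
\]
These two angles sum to at most $m/20$. The tangent is $2$-Lipschitz on $[0,\pi/4]$, so
\[
5\tan\angle(DT\bz,\bg^+)\leq|\beta|(1+m)+\frac m2~.
\]
The right-hand side is less than $1+m^+$, because \eqref{eq:mplus} and $m>100\epsilon$ give
\[
1+m^+-|\beta|(1+m)\geq m+(1-|\beta|)(1-m)-4\epsilon m\geq m-2\epsilon-4\epsilon m>\frac m2~.
\]

\emph{Condition (b).} By \eqref{eq:near}, every unit vector $\bz\in\C(\bx)$ satisfies
\[
\|DT\bz\|\geq(0.9-\epsilon)\eta\geq1.7\,\frac{f^+}{f},
\qquad\text{while}\qquad
\|DT\|\leq(1+3\epsilon)\eta\leq2.1\,\frac{f^+}{f}~.
\]
The ratios $f^+/f$ telescope along a run. So (b) holds with $\theta=2.1/1.7^2<1$ and $A=\sup_\Omega f/\inf_\Omega f$.

\emph{Conclusion.} Let $K=\{m\geq200\epsilon\}$. By Lemma~\ref{lemma:null}, the set $Z$ of points whose run stays in $K$ has measure zero. Suppose that $\gap_f(\bx_1)>2\cdot10^4\epsilon^2$. The run avoids $\{m<200\epsilon,\ f\leq1\}$, because there $f-f^\star\leq\|\bg\|^2/2<2\cdot10^4\epsilon^2$. So the run lies in $K\cup W$, where $W=\{m<200\epsilon,\ f>1\}$.

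By \eqref{eq:pl}, we have $m^2\geq1/f$ wherever $f\geq1$. This has three consequences.
\begin{itemize}
\item On $W$ we have $f>25$. By part (i), the run cannot stay in $W$ forever.
\item On $W$ we have $\beta\geq1-1/f>0.9$. By \eqref{eq:near}, $DT$ is invertible there.
\item No point of $K$ is mapped into $W$. Indeed, \eqref{eq:near} gives $f^+\leq\kappa/(2m^2)$, so $f^+\geq1$ implies $(m^+)^2\geq1/f^+\geq m^2$.
\end{itemize}
Hence the run reaches $Z$ after finitely many steps taken in $W$. On $W$ the map $T$ is a local diffeomorphism, so preimages of null sets are null. The starting points under consideration therefore form a null set, and $N_d(1+\epsilon)\leq4\cdot10^4\epsilon^2$.
\end{proof}

\end{document}
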